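\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{claim}{Claim}

\title{Costlier switching need not strengthen competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Heinsalu (2021), that oligopoly prices fall in the switching cost, is false as stated. With uniform valuations, zero production costs and three or more symmetric firms, a stable equilibrium exists at small switching costs and its price strictly rises in the cost. A corrected theorem has a short proof. It covers markets in which every firm receives switchers, adds an inequality that makes buyer exit important enough, and requires either symmetry or strategic complementarity.
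\end{abstract}

A buyer arrives at one of several sellers and learns all prices and her valuation for every product. She may buy there, pay a switching cost $s$ to buy elsewhere, or exit. The main theorem of \citet[Theorem~4]{H21} asserts that a greater $s$ lowers prices if the sellers start with similar shares of buyers and the valuation densities satisfy a shape condition, for instance are weakly increasing and convex.

No proof of this theorem at full strength exists, simpler or otherwise, because the statement is false. The present paper disproves it and gives a short proof of a corrected version with additional hypotheses.

The failure can be seen with $n$ symmetric firms, zero production costs and valuations uniform on $[0,1]$, a distribution that the original paper names as an example. At a common price $P<1-s$, a buyer exits with probability $P(P+s)^{n-1}$. Each firm sells $1/n$ of the remainder and has a mass $[n-(n-1)s]/n$ of marginal buyers. The first order condition is therefore
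\begin{equation}\label{uniform}
1-P(P+s)^{n-1}-P[n-(n-1)s]=0.
\end{equation}
For $n=2$ the switching cost cancels, leaving $P=\sqrt2-1$. For $n\ge3$ the left side falls in $P$ and has the positive derivative $(n-1)P[1-(P+s)^{n-2}]$ in $s$, so the price rises. Theorem~\ref{thm:false} shows that for small $s$ these prices are stable equilibria, and extends the example to every cdf $x^\alpha$ with $\alpha\ge1$.

The original proof overlooks the drop of the density to zero at the top of its support. A greater switching cost removes some marginal buyers, because not even the highest valuation now makes them switch. This loss pushes prices up, while exit pushes them down. Theorem~\ref{thm:true} assumes a shape condition and an explicit inequality that makes exit the stronger force. Prices then fall, provided that all firms receive switchers and that either prices are strategic complements or the market and equilibrium are symmetric. In symmetric markets the inequality is sharp as $s\to0$. When production costs are close to the highest valuation and all firms receive switchers, prices fall without any shape, symmetry or complementarity condition (Proposition~\ref{prop:thin}). All these results follow from one formula for marginal profit.

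\subsection*{Literature}

The closest paper is \citet{H21}. The model, the exit effect and the idea of offsetting a firm's retained buyers against its lost switchers all come from there. I know of no earlier correction of its theorem. In the companion paper \citet{H20}, buyers do not see a rival's price before paying the cost, and the main theorem takes strategic complementarity as a hypothesis. That model is not examined here.

\textbf{Small switching costs.}
\citet{AG} derive the price effect of introducing a small switching cost. They show that even myopic firms may cut prices to compensate incoming switchers, so the possibility of a price decrease without dynamic incentives is known.

\textbf{Methods.}
At $s=0$, demand is that of \citet{PS} with an outside option. The use of log-concavity to obtain single-peaked profits and complementarity in Lemma~\ref{lem:exist} follows \citet{CN} and \citet{Q}. Examining the firm with the largest price change is the standard dominant diagonal argument; see \citet{Chr} for related comparative statics. The proofs below rely on no result from these papers or from \citet{H21}.

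Section~\ref{sec:model} describes the market and states the original claim. Section~\ref{sec:results} disproves and corrects it. Section~\ref{sec:discussion} discusses the limits of the correction.

\section{The market and the claimed price decrease}
\label{sec:model}

Firms $i=1,\dots,n$, where $n\ge2$, have marginal costs $c_i\in[0,1)$ and choose prices $P_i\in[0,1]$ simultaneously. A unit mass of buyers have independent valuations $v_i\in[0,1]$ with cdfs $F_i$. The density $f_i$ is positive and continuously differentiable on $(0,1]$. Above $1$, set $f_i=0$ and $F_i=1$.

A share $\mu_h>0$ of buyers starts at firm $h$, independently of valuations. These buyers face the \emph{effective prices} $p^h_h=P_h$ and $p^h_j=P_j+s$ for $j\ne h$. Each takes the product with the greatest $v_j-p^h_j$ if this is positive, and otherwise exits. Firm $i$ has demand $D_i=\sum_h\mu_hQ_i(p^h)$, where
\begin{equation}\label{Q}
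Q_i(p)=\int_0^{1-p_i}f_i(p_i+u)\prod_{j\ne i}F_j(p_j+u)\,du
\end{equation}
if $p_i<1$, and $Q_i(p)=0$ otherwise. Its markup is $m_i=P_i-c_i$ and its profit is $\pi_i=m_iD_i$.

An \emph{equilibrium} is a pure Nash equilibrium in prices. It is \emph{stable} if, near it, best responses are unique and form a contraction in the maximum norm. The market is \emph{symmetric} if $F_i=F$, $c_i=c$ and $\mu_i=1/n$ for all $i$. At symmetric prices in such a market, firm subscripts are dropped.

\begin{claim}[\citealp{H21}, Theorem 4]
Let the shares $\mu_i$ be approximately equal. Assume that $f_i',f_i''\ge0$, or else that $f_i(x)+P_if_i'(x)$ and $f_i'(x)+P_if_i''(x)$ are nonnegative whenever $c_i<P_i\le x<1$. Then every stable equilibrium has $dP_i^*/ds\le0$ for all $i$. The inequality is strict in a symmetric equilibrium with $s<1-P_i^*$.
\end{claim}

The original proof takes stability to mean that the inverse Jacobian of the first order conditions is negative semidefinite. The duopoly counterexamples below are stable in that sense as well.

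\section{The direction of the price response}
\label{sec:results}

Every firm has a positive markup and receives switchers on the convex set
\[
\Omega=\{(P,s):\ s\ge0,\ \ c_j<P_j<1-s\ \text{ for all }j\}.
\]
Write $R_i=\partial\pi_i/\partial P_i$ for marginal profit, and define
\begin{align}
\psi_i(x)&=f_i(x)+m_if_i'(x),\qquad
Y_i(p)=\psi_i(p_i)\prod_{j\ne i}F_j(p_j),\notag\\
K_{ik}(x;p)&=f_k(x+p_k-p_i)\prod_{j\ne i,k}F_j(x+p_j-p_i),\notag\\
T_{ik}(p)&=\int_{p_i}^1\psi_i(x)K_{ik}(x;p)\,dx-m_if_i(1)K_{ik}(1;p).\label{T}
\end{align}
The term $Y_i$ comes from buyers indifferent between $i$ and exit, and $T_{ik}$ from those indifferent between $i$ and $k$. The first lemma describes how marginal profit moves with prices and the switching cost.

\begin{lemma}\label{lem:dR}
Along any line segment in $\Omega$, $R_i$ is Lipschitz and, except at finitely many points,
\begin{equation}\label{dR}
dR_i=B_i\,ds-A_i\,dP_i+\sum_{k\ne i}C_{ik}(dP_k-dP_i),
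\end{equation}
where $A_i=-\partial D_i/\partial P_i+\sum_h\mu_hY_i(p^h)$, $\;C_{ik}=\sum_h\mu_hT_{ik}(p^h)$ and
\begin{equation}\label{B}
B_i=\sum_{k\ne i}\left[\mu_iT_{ik}(p^i)-\mu_kT_{ik}(p^k)-\mu_kY_i(p^k)\right].
\end{equation}
If $f_i$ is nondecreasing on $[P_i,1]$, then $A_i>0$.
\end{lemma}
\begin{proof}
We have $R_i=\sum_h\mu_hr_i(p^h)$ with $r_i=Q_i+m_i\,\partial Q_i/\partial p_i$. Leibniz's rule in~(\ref{Q}), followed by the substitution $x=p_i+u$, gives
\begin{equation}\label{r}
r_i(p)=\int_{p_i}^1\psi_i(x)\prod_{j\ne i}F_j(x+p_j-p_i)\,dx
-m_if_i(1)\prod_{j\ne i}F_j(1+p_j-p_i).
\end{equation}
Regard this as a function of $m_i$, the lower limit $p_i$ and the differences $p_k-p_i$. The respective partial derivatives are $\partial Q_i/\partial p_i$, $-Y_i$ and $T_{ik}$. They are locally bounded, and continuous except where a difference is zero. On a segment, each difference is either constant, so contributes nothing, or is zero at most once. To obtain~(\ref{dR}), sum over $h$ using $dm_i=dP_i$ and
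\[
dp^h_i=dP_i+\mathbf 1_{\{h\ne i\}}ds,\qquad
d(p^h_k-p^h_i)=dP_k-dP_i+(\mathbf 1_{\{h=i\}}-\mathbf 1_{\{h=k\}})ds.
\]
Finally, demand is nonincreasing in own price, and $f_i'\ge0$ implies $Y_i>0$.
\end{proof}

Prices are \emph{strategic complements} where all $C_{ik}\ge0$. If $R_i=0$ at two points $(P,s)$ and $(P+\delta,s')$ of $\Omega$, then integrating~(\ref{dR}) between them yields
\begin{equation}\label{diff}
\bar A_i\delta_i=\bar B_i(s'-s)+\sum_{k\ne i}\bar C_{ik}(\delta_k-\delta_i),
\end{equation}
where bars denote averages over the segment.

Lemma~\ref{lem:dR} locates the error in the original proof. At zero production costs, equation~(9) of \citet{H21} is~(\ref{B}) with the last term of~(\ref{T}) left out. The omission would be harmless if $f_i(1)=0$, but the hypotheses of the Claim rule this out, because they make $e^{x/P_i}f_i(x)$ nondecreasing on $[P_i,1)$.

In a symmetric market the $C_{ik}$ terms vanish, which gives the exact sign of the price response.

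\begin{lemma}\label{lem:sym}
Let the market be symmetric and $f$ nondecreasing on $(c,1]$. For each $s$, at most one common price $P\in(c,1-s)$ solves $R=0$. For $s>0$ this price is differentiable, and with $t=P+s$, its derivative $dP/ds$ has the sign of
\begin{equation}\label{Delta}
\begin{split}
\Delta={}&mf(1)f(1-s)-\psi(t)F(P)F(t)^{n-2}\\
&+m\int_t^1\left[f'(x-s)f(x)-f(x-s)f'(x)\right]F(x)^{n-2}\,dx.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
At common prices, $dR=B\,ds-A\,dP$ with $A>0$, which proves uniqueness. For $s>0$, the definitions give $Y_i(p^k)=\psi(t)F(P)F(t)^{n-2}$ and
\begin{align*}
T_{ik}(p^i)&=\int_t^1\psi(x-s)f(x)F(x)^{n-2}\,dx,\\
T_{ik}(p^k)&=\int_t^1\psi(x)f(x-s)F(x)^{n-2}\,dx-mf(1)f(1-s).
\end{align*}
Thus $B=\frac{n-1}{n}\Delta$. Both $A$ and $\Delta$ are continuous, so $dP/ds=B/A$ by the implicit function theorem.
\end{proof}

A counterexample requires more than a solution of the first order condition. The next lemma checks global optimality and stability.

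\begin{lemma}\label{lem:exist}
Let the market be symmetric, with $F(x)=x^\alpha$ on $[0,1]$ and $\alpha\ge1$. For all sufficiently small $s>0$, there is a stable symmetric equilibrium $P(s)\in(c,1-s)$, near which prices are strategic complements. If $n=2$, then the Jacobian $[\partial R_i/\partial P_j]$ exists there and is symmetric and negative definite.
\end{lemma}
\begin{proof}
By~(\ref{r}), the symmetric first order condition at $s=0$ is
\begin{equation}\label{foc0}
\int_P^1\psi F^{n-1}\,dx=mf(1).
\end{equation}
The left side is the larger near $P=c$ and the smaller near $P=1$, so a solution $P_0\in(c,1)$ exists. Since $R$ is continuous and strictly decreasing in the common price, it has a zero $P(s)$ for small $s$, and $P(s)\to P_0$ as $s\to0$.

\emph{Optimality at $s=0$.} If firm $i$ charges $y\in(c,1)$ and its rivals $P_0$, then by~(\ref{r}), $R_i$ has the sign of
\[
\int_y^1\left[\frac{f(x)}{y-c}+f'(x)\right]
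\left[\frac{F(x+P_0-y)}{F(1+P_0-y)}\right]^{n-1}dx-f(1).
\]
Both brackets are positive and nonincreasing in $y$, the second because $\log F$ is concave on $(0,\infty)$. The expression thus strictly decreases in $y$. It vanishes at $P_0$, so $P_0$ is the unique best response.

\emph{Complementarity.} We have $K_{ik}(1;p)\le f(1)$, and $f>f(1)F$ on $(0,1)$. Hence, as all prices tend to $P_0$ and $s\to0$,
\[
\liminf T_{ik}\ge\int_{P_0}^1\psi fF^{n-2}dx-mf(1)^2
>f(1)\left[\int_{P_0}^1\psi F^{n-1}dx-mf(1)\right]=0
\]
by~(\ref{foc0}). So there are a compact interval $U$ around $P_0$ and $\bar s>0$ such that all $C_{ik}>0$ on $U^n\times[0,\bar s]\subset\Omega$. On this set, $R_i$ strictly decreases in $P_i$ by~(\ref{dR}).

\emph{Equilibrium and stability.} Profit is continuous and the best response to $P_0$ at $s=0$ is unique. Therefore, for small $s$ and rival prices near $P_0$, every best response lies in the interior of $U$. It must then be the unique zero of $R_i$ in $U$, so $P(s)$ is an equilibrium. By~(\ref{diff}) with $s'=s$, changes $\delta_k$ in rival prices move the best response by
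\[
\delta_i=\frac{\sum_{k\ne i}\bar C_{ik}\delta_k}{\bar A_i+\sum_{k\ne i}\bar C_{ik}}.
\]
This is a contraction, because $A_i$ is bounded away from zero and the $C_{ik}$ are positive and bounded.

If $n=2$, then each buyer's two effective prices differ by $s>0$, so $R_i$ is continuously differentiable near the equilibrium. The Jacobian is symmetric with eigenvalues $-A$ and $-A-2C$.
\end{proof}

The first main result is that the Claim fails for every number of firms.

\begin{thm}\label{thm:false}
Let $\mu_i=1/n$, $c_i=0$ and $F_i(x)=x^\alpha$ on $[0,1]$ for all $i$, with $\alpha\ge1$. The hypotheses of the Claim hold, and for all sufficiently small $s>0$ there is a stable symmetric equilibrium with $s<1-P^*$. In it, $dP^*/ds=0$ if $(n,\alpha)=(2,1)$, and $dP^*/ds>0$ otherwise.
\end{thm}
\begin{proof}
For $x\in[P,1)$, clearly $f+Pf'>0$, and
$f'+Pf''=\alpha(\alpha-1)x^{\alpha-3}[x+(\alpha-2)P]\ge0$.
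Lemma~\ref{lem:exist} supplies the equilibrium.

The integral in~(\ref{Delta}) is nonnegative because $f'/f=(\alpha-1)/x$ is nonincreasing. Also $m=P\le t$ gives $\psi(t)\le\alpha^2t^{\alpha-1}$. Therefore
\[
\Delta\ge\alpha^2P\left[(1-s)^{\alpha-1}-P^{\alpha-1}t^{\alpha(n-1)-1}\right],
\]
with equality if $\alpha=1$. The bracket is zero if $(n,\alpha)=(2,1)$. Otherwise it is positive, because $P<1-s$ and $t<1$. Lemma~\ref{lem:sym} completes the proof.
\end{proof}

The uniform triopoly and the duopoly with $f(x)=2x$ satisfy both alternative hypotheses of the Claim and contradict even its weak inequality.

The corrected theorem uses the shape condition
\begin{equation}\label{H}
f_i\text{ and }\psi_i\text{ are nondecreasing on }[P_i,1]\text{ for all }i\text{ and all }P_i\in(c_i,1).
\end{equation}
This holds if $f_i',f_i''\ge0$. It also follows from the other hypothesis of the Claim when the coefficient $P_i$ there is read as the markup $P_i-c_i$, which is no change at zero costs. Indeed, that hypothesis then gives $\psi_i'\ge0$, and letting $P_i\downarrow c_i$ gives $f_i'\ge0$.

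The added inequality is that for all $i\ne k$,
\begin{equation}\label{E}
\begin{split}
m_if_i(1)f_k(1)&+\psi_i(1)\left[2sf_k(1)+\left(\mu_i/\mu_k-1\right)^+\right]\\
&<\psi_i(P_i+s)F_k(P_k)\prod_{j\ne i,k}F_j(P_j+s),
\end{split}
\end{equation}
where $z^+=\max\{z,0\}$. The right side is the exit effect $Y_i(p^k)$. The term in $\mu_i/\mu_k$ quantifies how nearly equal the shares should be. Costs and distributions may differ across firms.

\begin{thm}\label{thm:true}
Assume~(\ref{H}), and let~(\ref{E}) hold at an equilibrium $(P^*,s^*)\in\Omega$. Suppose that either
\begin{itemize}
\item[(a)] prices are strategic complements near $(P^*,s^*)$, or
\item[(b)] the market is symmetric and only symmetric equilibria are considered.
\end{itemize}
Then there is $\eta>0$ such that any equilibria $(P,s)$ and $(P',s')$ near $(P^*,s^*)$ with $s<s'$ satisfy $P_i'-P_i\le-\eta(s'-s)$ for all $i$. In particular, $dP_i^*/ds<0$ at $s^*$ on any differentiable branch of such equilibria through $(P^*,s^*)$.
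\end{thm}
\begin{proof}
Fix $i\ne k$ and let $I(p)$ be the integral in~(\ref{T}). Change variables so that the argument of $f_k$ is $P_k+z$:
\begin{align*}
I(p^i)&=\int_s^{1-P_i+s}\psi_i(P_i+z-s)f_k(P_k+z)\prod_{j\ne i,k}F_j(P_j+z)\,dz,\\
I(p^k)&=\int_0^{1-P_i-s}\psi_i(P_i+z+s)f_k(P_k+z)\prod_{j\ne i,k}F_j(P_j+z+s)\,dz.
\end{align*}
By~(\ref{H}), both integrands are nonnegative, and the second is at least the first where the ranges overlap. The rest of the first range has length at most $2s$. Hence $I(p^i)-I(p^k)\le2s\psi_i(1)f_k(1)$. Moreover, $0\le I(p^i)\le\psi_i(1)$, $T_{ik}(p^i)\le I(p^i)$ and $T_{ik}(p^k)\ge I(p^k)-m_if_i(1)f_k(1)$.

It follows that $\mu_iT_{ik}(p^i)-\mu_kT_{ik}(p^k)$ is at most $\mu_k$ times the left side of~(\ref{E}). Both sides of~(\ref{E}) are continuous, as is $A_i>0$. So by~(\ref{B}), there is $\eta>0$ with $B_i\le-\eta A_i$ for all $i$ on a convex neighbourhood of $(P^*,s^*)$ in $\Omega$.

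Apply~(\ref{diff}) to the firm with the largest $\delta_i=P_i'-P_i$. The sum over $k$ is nonpositive in case~(a) and zero in case~(b). Thus $\delta_i\le-\eta(s'-s)$.
\end{proof}

At a common price in a symmetric market, the left side of~(\ref{E}) minus the right side has the same limit as $\Delta$ when $s\to0$, namely
\[
mf(1)^2-\psi(P)F(P)^{n-1}.
\]
In this limit~(\ref{E}) is sharp: the price falls if the expression is negative and, by Lemma~\ref{lem:sym}, rises if it is positive. The first term reflects the marginal buyers lost at the top of the support, and the second the buyers who exit.

For example, in the symmetric uniform duopoly,~(\ref{E}) reads $2s<c$. By Lemma~\ref{lem:exist}, all hypotheses of Theorem~\ref{thm:true} then hold for any $c>0$ and small $s$. With $n$ symmetric firms and uniform valuations, $\Delta=P-c-P(P+s)^{n-2}$, so the price derivative is negative exactly when the markup is below $P(P+s)^{n-2}$.

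High production costs make markups small and exit common. The last result shows that costs near the highest valuation are enough for the price decrease, whatever the shares and the shapes of the densities.

\begin{prop}\label{prop:thin}
Fix the densities, the shares and $\varepsilon>0$. There is $\bar c<1$ such that if all $c_i\ge\bar c$, then any equilibria $(P,s),(P',s')\in\Omega$ with $s<s'$ satisfy
\[
\left|\frac{P_i'-P_i}{s'-s}+\frac{1-\mu_i}{2}\right|<\varepsilon\quad\text{for all }i.
\]
In particular, all prices strictly fall if $\varepsilon<\min_i(1-\mu_i)/2$.
\end{prop}
\begin{proof}
On $\Omega$, effective prices lie in $(\bar c,1)$ and markups are below $1-\bar c$. As $\bar c\to1$, therefore, $T_{ik}\to0$, $Y_i\to f_i(1)$ and $-\partial Q_i/\partial p_i\to f_i(1)$, uniformly on $\Omega$. Thus $A_i\to2f_i(1)$, $B_i\to-(1-\mu_i)f_i(1)$ and $C_{ik}\to0$. Divided by $s'-s$, equations~(\ref{diff}) form a linear system in the quotients $\delta_i/(s'-s)$. Its matrix tends to an invertible diagonal matrix, so its solution tends to that of the limit system, $-(1-\mu_i)/2$.
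\end{proof}

\section{Extensions and discussion}
\label{sec:discussion}

\textbf{Complementarity.}
Hypothesis~(a) of Theorem~\ref{thm:true} is stated separately because~(\ref{H}) does not make the cross-partial derivatives of profit nonnegative throughout $\Omega$. The calculation of these derivatives in Lemma~2 of \citet{H21} omits the same boundary term. In the symmetric uniform duopoly at a common price, $C_{12}=1-P-s-m/2$, which is negative when $s$ is close to $1-P$.

\textbf{Large switching costs.}
If $s>1-P_i^*$ for all $i$, then nobody switches, and locally $D_i=\mu_i[1-F_i(P_i)]$. The first order condition does not contain $s$ and has a unique solution under~(\ref{H}). Prices are locally constant, so the weak inequality of the Claim holds in this case.

\textbf{Discussion.}
Theorem~\ref{thm:true} and Proposition~\ref{prop:thin} compare equilibria but do not assert that they exist. Existence is proved here only in the setting of Lemma~\ref{lem:exist}. Markets in which some firms receive switchers and others do not are not covered, and away from the symmetric limit $s\to0$, inequality~(\ref{E}) is only claimed to be sufficient.

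Buyer exit does push prices down, as \citet{H21} argued. Whether it prevails depends on markups as well as on the shape of the density. The same uniform valuations give a rising, a constant or a falling price, according to the production cost and the number of firms.

\end{document}
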